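# On Comparing Calibrated Forecasts Under Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When forecasts are scored against a noisy proxy, only Bregman losses for the mean leave all expected loss differences unchanged. Many comparisons, however, concern forecasts that are calibrated and differ only in their information. We determine all proper scoring rules that make such comparisons exactly robust to an independent mean-zero error of unknown distribution. They are the sums of a Bregman loss, squared errors for quadratic polynomials of the target, and a mixture of Linex losses. Under an exponential moment condition the class contains strictly proper rules, so whole predictive distributions can be compared without modelling the error. Some of these rules even tolerate biased proxies. If calibration fails, the distortion is bounded by the product of miscalibration and noise, which yields doubly robust tests of equal conditional predictive ability.

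**Keywords:** Calibration, Equal Predictive Ability, Linex Loss, Measurement Error, Proper Scoring Rules

**JEL classification:** C12, C52, C53

## 1 Motivation

Forecasts of output growth, volatility or rainfall are scored against proxies, because the target is never observed exactly. Patton (2011) and Laurent et al. (2013) ask which losses preserve forecast rankings in this situation. Hoga and Dimitriadis (2021), henceforth HD, call a loss *exactly robust* if a conditionally unbiased proxy leaves every expected loss difference unchanged. They find that only Bregman losses qualify, so that only the mean can be evaluated. They also show that quantile losses and the continuous ranked probability score (CRPS) fail, and they regard exact robustness as out of reach for probabilistic forecasts.

These results quantify over all pairs of forecasts. Yet the comparison in HD's own application is of a special kind. They compare GDP forecasts issued at different horizons, and they know which should win, because an ideal forecaster gains from more information (Holzmann and Eulert, 2014). Ideal forecasts are *calibrated*, a property also exploited by Krüger and Ziegel (2021). This suggests a question that, to our knowledge, has not been asked: which scoring rules are exactly robust when the competing forecasts are calibrated?

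Our first contribution is a complete answer for classical measurement error, the error model of HD's simulations. Besides Bregman losses, exactly two building blocks appear. One is the squared error for a quadratic polynomial of the target. The other is the Linex loss (Varian, 1975; Zellner, 1986), which elicits one value of the cumulant generating function. Mixing Linex losses gives strictly proper rules. The characterization holds in any dimension and assumes no smoothness in the forecast.

The closest work on probabilistic forecasts takes a different route. Ferro (2017) and Bessac and Naveau (2021) correct a given score using knowledge of the error distribution, and Kleen (2024) compares the sensitivity of common scores. Our rules need no correction.

Mathematically, the closest result is due to Mu et al. (2024). Going beyond Goovaerts et al. (2004), they show that monotone statistics that are additive over independent sums are mixtures of normalized cumulant generating functions. Whitmeyer (2026) treats monotonicity in the convex order. We assume neither monotonicity nor additivity, and the entropies of our rules need have neither property. We do borrow the idea of convolving with an auxiliary distribution to obtain an inequality (Pomatto et al., 2020; Mu et al., 2024).

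Our second contribution concerns forecasts that are not calibrated. We compute the distortion of the loss difference exactly and bound it by miscalibration times noise. The comparison is therefore valid if either the forecasts are calibrated or the target is measured exactly. In the terminology of Bang and Robins (2005), it is *doubly robust*.

Section 2 states the results, Section 3 illustrates them, and Section 4 concludes. Appendix A contains two lemmas and Appendix B the proofs.

## 2 Main Results

### 2.1 Characterizing Robust Scoring Rules

Fix $k\in\mathbb N$ and $r\ge0$, and put $\omega(y)=(1+|y|)^4e^{r|y|}$. Let $\mathcal P$ be the set of laws $F$ on $\mathbb R^k$ with $\int\omega\,dF<\infty$, and let $\mathcal P_0$ contain those with mean zero. For $r=0$ this requires only fourth moments. We write $m_F$ for the mean of $F$ and $\delta=\delta_0$ for the point mass at zero. On $B=\{a\in\mathbb R^k:|a|\le r\}$ we set
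$$M_F(a)=\int e^{\langle a,y\rangle}F(dy),\qquad K_F(a)=\log M_F(a).$$

A *scoring rule* is a measurable map $S:\mathcal P\times\mathbb R^k\to\mathbb R$ such that each $S(G,\cdot)$ is continuous and integrable under every $F\in\mathcal P$. Write $S(G,F)=\int S(G,y)F(dy)$. The rule is *proper* if
$$D(G,F)=S(G,F)-S(F,F)\ge0,$$
and *strictly proper* if equality forces $G=F$ (Gneiting and Raftery, 2007). A consistent loss $L$ for a functional $T$ gives the proper rule $S(G,y)=L(y,T(G))$, so point forecasts are included.

Let $Y_t$ be the target and $G_{1t},G_{2t}$ two $\mathcal P$-valued forecasts, with loss difference $d_t(y)=S(G_{1t},y)-S(G_{2t},y)$. The evaluator conditions on a $\sigma$-field $\mathcal F_{t-1}$, and $\mathrm E_{t-1}$ denotes the conditional expectation. The forecasters may know more than $\mathcal F_{t-1}$. In a comparison across horizons, $\mathcal F_{t-1}$ can be the information at the earlier forecast origin. We assume throughout that the conditional law of $Y_t$ lies in $\mathcal P$ and that all realized scores are integrable.

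Let $F_{it}$ be the law of $Y_t$ given $G_{it}$ and $\mathcal F_{t-1}$. The forecast $G_{it}$ is *calibrated* if $F_{it}=G_{it}$ almost surely. This holds for the ideal forecast based on any information set containing $\mathcal F_{t-1}$.

A proxy $\widehat Y_t=Y_t+\varepsilon_t$ is *classical* if, given $\mathcal F_{t-1}$, the error $\varepsilon_t$ is independent of $(Y_t,G_{1t},G_{2t})$ and has a law $\nu_t\in\mathcal P_0$. This law is unknown and may depend on $\mathcal F_{t-1}$.

**Definition 1.** $S$ is *exactly robust under calibration* if
$$\mathrm E_{t-1}[d_t(\widehat Y_t)]=\mathrm E_{t-1}[d_t(Y_t)]\quad\text{a.s.}$$
for all targets, all calibrated forecasts and all classical proxies.

Let $\ell(z)=e^z-1-z$ denote the Linex function.

**Theorem 1.** *For a proper scoring rule $S$ on $\mathcal P$, the following are equivalent.*

*(a) $S$ has the form*
$$
\begin{aligned}
S(G,y)={}&b(y)-\phi(m_G)-\langle s_G,y-m_G\rangle+\sum_{j=1}^J\big(p_j(y)-\mathrm E_Gp_j\big)^2\\
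&+\int_B\ell\big(\langle a,y\rangle-K_G(a)\big)\,w(da).
\end{aligned}\tag{1}
$$
*Here $b$ is continuous and $O(\omega)$, and $\phi:\mathbb R^k\to\mathbb R$ is convex with subgradient $s_G$ at $m_G$. The $p_1,\dots,p_J$, $J\ge0$, are quadratic polynomials with linearly independent Hessians. The measure $w\ge0$ satisfies $w(\{0\})=0$ and $\int|a|^2w(da)<\infty$.*

*(b) $S$ is exactly robust under calibration.*

*(c) For each $\nu\in\mathcal P_0$, the map $G\mapsto S(G,G*\nu)-S(G,G)$ is affine on $\mathcal P$.*

The first three terms of (1) form HD's Bregman class. The other two are robust for a simple reason. A classical error adds a constant to $\mathrm E_Fp_j$ and to $K_F(a)$, and the penalty for missing this constant is the same for every calibrated forecaster. The substance of the theorem is that nothing else works.

Every rule of the form (1) is proper, because
$$D(G,F)=\big[\phi(m_F)-\phi(m_G)-\langle s_G,m_F-m_G\rangle\big]+\sum_j(\mathrm E_Fp_j-\mathrm E_Gp_j)^2+\int\ell(K_F-K_G)\,dw.\tag{2}$$

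**Corollary 1.** *A strictly proper rule that is exactly robust under calibration exists if and only if $r>0$. In that case, (1) is strictly proper whenever the support of $w$ has an interior point.*

The CRPS and the energy score are strictly proper on the class with $r=0$, so they are not robust. For $k=1$ and $r>0$, a robust and strictly proper rule is
$$S(G,y)=\int_{-r}^{r}\Big[\frac{e^{ay}}{M_G(a)}-\log\frac{e^{ay}}{M_G(a)}-1\Big]da.\tag{3}$$
This rule does not even need an unbiased proxy.

**Corollary 2.** *A proper rule satisfies Definition 1 with $\mathcal P_0$ replaced by $\mathcal P$ if and only if it has the form (1) with $J=0$ and $\phi$ a polynomial of degree at most two.*

For real-valued point forecasts, two further kinds of functional join the mean.

**Corollary 3.** *Let $k=1$, and let $T:\mathcal P\to\mathbb R$ be continuous along mixtures. Suppose that $S(G,y)=L(y,T(G))$ is proper and exactly robust under calibration, and that $D(G,F)=0$ only if $T(G)=T(F)$. Then, up to a function of $y$, one of the following holds.*

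1. *$S$ is a Bregman loss, and $T$ is a function of the mean.*
2. *$S(G,y)=(p(y)-\mathrm E_Gp)^2$ for a quadratic polynomial $p$, and $T(F)$ is a one-to-one function of $\mathrm E_Fp$.*
3. *$S(G,y)=c\,\ell(ay-K_G(a))$ for some $c>0$ and $a\ne0$, and $T(F)$ is a one-to-one function of $K_F(a)$.*

**Remark 1.** HD show that exact robustness coincides with *ordering robustness*, which preserves only the sign of expected loss differences. Under calibration the two notions separate. Take $S(G,y)=(e^{\langle a,y\rangle}-M_G(a))^2$ with $0<2|a|\le r$. For a calibrated forecast,
$$\mathrm E_{t-1}[S(G_{it},\widehat Y_t)]=\mathrm E_{t-1}\big[e^{2\langle a,\widehat Y_t\rangle}\big]-\big(2M_{\nu_t}(a)-1\big)\,\mathrm E_{t-1}\big[M_{G_{it}}(a)^2\big].$$
The error therefore multiplies expected loss differences by $2M_{\nu_t}(a)-1\ge1$. It keeps their sign but changes their size.

**Remark 2.** Multiplicative errors are covered by taking logarithms. If $Y_t$ is the logarithm of a variance measure, the Linex loss with $a=1$ is the QLIKE loss. By Corollary 2, QLIKE comparisons of calibrated forecasts are unaffected by an independent multiplicative error, whatever its mean.

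### 2.2 Testing Equal Predictive Accuracy

If calibration were certain, forecasts could be compared through $S(G_{it},G_{it})$ without observing anything. That comparison, however, rewards overconfidence even when the target is measured exactly. The rules in (1) protect against each of the two problems separately.

Put $c_j(\nu)=\mathrm E_\nu p_j-p_j(0)$, and define
$$R(G,F,\nu)=2\sum_j(\mathrm E_Fp_j-\mathrm E_Gp_j)\,c_j(\nu)+\int\Big(\frac{M_F}{M_G}-1\Big)(M_\nu-1)\,dw,$$
$$\Delta(G,F)^2=2\sum_j(\mathrm E_Fp_j-\mathrm E_Gp_j)^2+\int\Big(\frac{M_F}{M_G}-1\Big)^2dw.$$
Then $\Delta(G_{it},F_{it})$ measures miscalibration and $\Delta(\delta,\nu_t)$ measures noise. For an error $\sigma\varepsilon$ with fixed $\varepsilon$, the latter is $O(\sigma^2)$ as $\sigma\to0$.

**Theorem 2.** *Let $S$ have the form (1). For arbitrary forecasts and any classical proxy,*
$$\mathrm E_{t-1}[d_t(\widehat Y_t)-d_t(Y_t)]=\mathrm E_{t-1}\big[R(G_{1t},F_{1t},\nu_t)-R(G_{2t},F_{2t},\nu_t)\big].$$
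*The absolute value of this distortion is at most*
$$\beta_t=\Delta(\delta,\nu_t)\;\mathrm E_{t-1}\big[\Delta(G_{1t},F_{1t})+\Delta(G_{2t},F_{2t})\big].$$

Now consider the test of Giacomini and White (2006). For an $\mathcal F_{t-1}$-measurable instrument $h_{t-1}\in\mathbb R^q$, let $\widehat Z_t=h_{t-1}d_t(\widehat Y_t)$, with sample mean $\bar Z_n$. The test statistic is $\widehat T_n=n\bar Z_n'\widehat\Omega_n^{-1}\bar Z_n$. All variables may depend on $n$.

**Corollary 4.** *Let $S$ have the form (1), let the proxies be classical, and let $\mathrm E[h_{t-1}d_t(Y_t)]=\theta/\sqrt n$ for all $t$. Assume that $\sqrt n(\bar Z_n-\mathrm E\bar Z_n)\to_dN(0,\Omega)$ and $\widehat\Omega_n\to_p\Omega$, with $\Omega$ positive definite. If*
$$n^{-1/2}\sum_{t=1}^n\mathrm E\big[|h_{t-1}|\,\beta_t\big]\to0,\tag{4}$$
*then $\widehat T_n\to_d\chi^2_q(\theta'\Omega^{-1}\theta)$.*

The case $\theta=0$ gives the size of the test. HD provide mixing and moment conditions for the two convergence assumptions. Condition (4) implies a convergence of hypotheses in the sense of Li and Patton (2018), but it restricts only a product. It holds for calibrated forecasts at any noise level. With bounded instruments, it also holds if expected miscalibration is uniformly $O(n^{-1/2})$ and the noise vanishes uniformly at any rate, however slow.

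**Remark 3.** Neither restriction in Definition 1 can be dropped without returning to the Bregman class. Suppose $J>0$ or $w\ne0$, and choose $\nu\in\mathcal P_0$ with $\Delta(\delta,\nu)>0$.

First drop calibration. If $Y_t$ and $\varepsilon_t$ are independent with law $\nu$, the forecasts $\delta$ and $\nu$ give the distortion $\Delta(\delta,\nu)^2>0$.

Next drop independence. On heads of a fair coin, draw $Y_t$ and $\varepsilon_t$ as before. On tails, set both to zero. Let both forecasters be ideal, and let only the first see the coin. The error has mean zero given the target and the forecasts. Yet, by (B.1) below, the distortion is $-\frac12R\big(\frac{\nu+\delta}2,\nu,\nu\big)<0$.

## 3 Numerical Illustration

Suppose that an ideal forecaster issues a normal law with variance $v$, and that the error is $N(0,\sigma^2)$. Scale the rule (3) so that $\int a^2dw=2$. The expected scores against the proxy are then
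$$\text{CRPS: }\ \sqrt{2/\pi}\,\big(\sqrt{2v+\sigma^2}-\sqrt{v/2}\big),\qquad\text{log score: }\ \tfrac12\big(\log(2\pi v)+1+\sigma^2/v\big),$$
$$\text{rule (3): }\ v+\int\big(e^{a^2\sigma^2/2}-1\big)\,w(da).$$
The first expression decreases in $v$ for $v<\sigma^2/6$, and the second for $v<\sigma^2$. At every positive noise level, both standard rules thus penalize some gains in information.

**Table 1.** Expected loss difference between ideal forecasters with $v=0.1$ and $v=0.4$. Negative values favor the better-informed one. The entries are computed from the formulas above.

| $\sigma^2$ | 0 | 0.25 | 1 | 2 |
|---|---|---|---|---|
| Log score | −0.693 | 0.244 | 3.057 | 6.807 |
| CRPS | −0.178 | −0.104 | −0.018 | 0.027 |
| Rule (3) | −0.300 | −0.300 | −0.300 | −0.300 |

Squared error would also rank these two forecasters correctly, but it cannot detect information beyond the mean. Let $Y_t\mid V\sim N(0,V)$ for a bounded, nondegenerate $V$ that only the first forecaster sees. Every Bregman loss then has expected loss difference zero. Under (3) the difference is
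$$\int\big(a^2\,\mathrm E[V]/2-\log\mathrm E[e^{a^2V/2}]\big)\,w(da)<0,$$
for every independent error with law in $\mathcal P$.

## 4 Conclusion

For calibrated forecasts and classical errors, the mean is not the only quantity that can be compared robustly. Mixtures of Linex losses allow exact comparisons of whole predictive distributions, and Theorem 1 lists every rule with this robustness. The price is an exponential moment condition, together with a distortion under miscalibration that Theorem 2 quantifies. We have not characterized the larger class of ordering robust rules, nor have we studied which mixing measure $w$ gives the most powerful test.

## Appendix A: Auxiliary Results

Let $\mathcal A$ be the space of signed measures $X$ on $\mathbb R^k$ with $\|X\|=\int\omega\,d|X|<\infty$. Since $\omega(x+y)\le\omega(x)\omega(y)$, it is a commutative Banach algebra under convolution, with unit $\delta$. From now on, products and exponentials of measures refer to convolution. The transform $M_X$ is defined as for laws and is multiplicative. Let
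$$I=\Big\{\mu\in\mathcal A:\mu(\mathbb R^k)=0,\ \int y\,d\mu=0\Big\},\qquad\Sigma_\mu=\int yy'\,d\mu.$$
The set $I$ is a closed ideal, and $\mu\mapsto\Sigma_\mu$ maps it onto the symmetric matrices. For $\mu\in I$ we have $\Sigma_{X\mu}=X(\mathbb R^k)\Sigma_\mu$ and $|M_\mu(a)|\le|a|^2\|\mu\|$ on $B$. A product of two elements of $I$ has vanishing moments up to order three. Hence so does $e^\mu-\delta-\mu$.

We use two classical results.

* **Bernstein–Widder theorem** (Berg et al., 1984, Section 6.5). Let $g:\mathbb R^k\to\mathbb R$ be continuous, with $\sum_{i,j}c_ic_jg(y_i+y_j)\ge0$ for all finite families $(c_i,y_i)$. Then $g(y)=\int e^{\langle a,y\rangle}\pi(da)$ for a unique finite measure $\pi\ge0$.
* **Fréchet's theorem** (Fréchet, 1909). A continuous function whose integral against $\delta_x(\delta_y-\delta)^{n+1}$ vanishes for all $x,y$ is a polynomial of degree at most $n$.

**Lemma 1.** *Let $Q$ be a symmetric, positive semidefinite bilinear form on $I$ with $Q(X\mu_1,\mu_2)=Q(\mu_1,X\mu_2)$ for all $X\in\mathcal A$. Suppose that each $Q(\mu_1,\cdot)$ is integration against a continuous function of order $O(\omega)$. Then*
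$$Q(\mu_1,\mu_2)=\int M_{\mu_1}M_{\mu_2}\,dw+Q_0(\Sigma_{\mu_1},\Sigma_{\mu_2})$$
*for a measure $w\ge0$ on $B\setminus\{0\}$ with $\int|a|^4dw<\infty$ and a positive semidefinite form $Q_0$ on the symmetric matrices. Such a pair $(w,Q_0)$ is unique.*

*Proof.* For $\mu\in I$, the function $g_\mu(y)=Q(\mu,\delta_y\mu)$ is continuous and $O(\omega)$, and $\int g_\mu\,dX=Q(\mu,X\mu)$. For $X=\sum c_i\delta_{y_i}$ we get $\sum c_ic_jg_\mu(y_i+y_j)=Q(X\mu,X\mu)\ge0$. So $g_\mu$ is the Laplace transform of a finite measure $w_\mu$. By the growth bound, $w_\mu$ is supported in $B$. Thus $Q(\mu,X\mu)=\int M_X\,dw_\mu$, and uniqueness of Laplace transforms gives $w_{X\mu}=M_X^2w_\mu$.

Let $\kappa=\sum_i(\delta_{e_i}+\delta_{-e_i}-2\delta)\in I$, where $e_1,\dots,e_k$ are the unit vectors. Then $M_\kappa(a)$ is of exact order $|a|^2$ on $B$. Put $w=M_\kappa^{-2}w_\kappa$ on $B\setminus\{0\}$. Since $M_\kappa^2w_\mu=w_{\kappa\mu}=M_\mu^2w_\kappa$, we have $w_\mu=M_\mu^2w$ away from zero.

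The form $Q'(\mu_1,\mu_2)=Q(\mu_1,\mu_2)-\int M_{\mu_1}M_{\mu_2}dw$ therefore satisfies $Q'(\mu,\mu)=w_\mu(\{0\})\ge0$. If $X$ has mass zero, then $Q'(X\mu,X\mu)=0$, so $Q'(\mu_1,X\mu)=0$ by Cauchy–Schwarz. Now $Q'(\mu_1,\cdot)$ is integration against a continuous function, because $M_\mu(a)=\int\ell(\langle a,y\rangle)\mu(dy)$. This function annihilates $\delta_x(\delta_y-\delta)^3$, so it is a polynomial of degree at most two. By symmetry, $Q'$ depends on both arguments only through their second moments.

Finally, $Q(\kappa,\delta_y\kappa)=\int e^{\langle a,y\rangle}M_\kappa^2\,dw+Q_0(\Sigma_\kappa,\Sigma_\kappa)$ determines $w$, and then $Q$ determines $Q_0$. ∎

**Lemma 2.** *Let $u$ be smooth on $\mathbb R^k$, with $u(0)=0$ and $\nabla u(0)=0$. Then $u$ is the limit, in the $C^3$-norm on $\{|a|\le r+1\}$, of transforms $M_\mu$ of finitely supported $\mu\in I$.*

*Proof.* Polynomials without constant and linear terms are dense among such functions. A monomial $\prod a_i^{n_i}$ of degree at least two is the limit, as $h\to0$, of $\prod\big((e^{ha_i}-1)/h\big)^{n_i}$. This is the transform of $\prod\big((\delta_{he_i}-\delta)/h\big)^{n_i}\in I$. ∎

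Along such an approximation, the second and third moments of $\mu$ converge to the corresponding derivatives of $u$ at zero.

## Appendix B: Proofs

### Proof of Theorem 1

**(a) ⇒ (b).** Since $\ell(z)\le z^2e^{|z|}/2$, the integrand in (1) is at most $C_G|a|^2\omega(y)$. For $\nu\in\mathcal P_0$ we have $m_{F\nu}=m_F$, $M_{F\nu}=M_FM_\nu$ and $\mathrm E_{F\nu}p_j=\mathrm E_Fp_j+c_j(\nu)$. Inserting these into (1) gives
$$S(G,F\nu)-S(G,F)=\int g_\nu\,dF+R(G,F,\nu),\tag{B.1}$$
where, with $\tilde b=b+\sum_jp_j^2$,
$$g_\nu(y)=\int\big[\tilde b(y+e)-\tilde b(y)\big]\nu(de)-2\sum_jc_j(\nu)p_j(y)+\int(M_\nu-1)\,dw.$$
Condition first on $G_{it}$ and $\mathcal F_{t-1}$, and then on $\mathcal F_{t-1}$ alone. This yields
$$\mathrm E_{t-1}\big[S(G_{it},\widehat Y_t)-S(G_{it},Y_t)\big]=\mathrm E_{t-1}[g_{\nu_t}(Y_t)]+\mathrm E_{t-1}[R(G_{it},F_{it},\nu_t)].\tag{B.2}$$
The first term does not depend on $i$, and the second vanishes under calibration.

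**(b) ⇒ (c).** Let $\mathcal F_{t-1}$ be trivial. Given a signal that equals $1$ with probability $\lambda$ and $0$ otherwise, let $Y_t$ have law $F_1$ or $F_0$, respectively. The first forecaster sees the signal and issues that law. The second issues $\bar F=\lambda F_1+(1-\lambda)F_0$. Both are calibrated. With $\Psi(G)=S(G,G\nu)-S(G,G)$, exact robustness says that $\lambda\Psi(F_1)+(1-\lambda)\Psi(F_0)=\Psi(\bar F)$.

**(c) ⇒ (a).** Each $S(G,\cdot)$ is $O(\omega)$. Otherwise there are $y_n$ with $|S(G,y_n)|\ge2^n\omega(y_n)$, and integrability fails for the law proportional to $\sum2^{-n}\delta_{y_n}/\omega(y_n)$. So $X\mapsto S(G,X)$ is a bounded linear functional on $\mathcal A$.

Subtracting $S(\delta,y)$, we may assume $S(\delta,\cdot)=0$. The entropy $H(F)=S(F,F)=\inf_GS(G,F)$ is then concave, upper semicontinuous and nonpositive.

*Step 1: A bounded bilinear form.* Let $\Gamma=\{c(\nu-\delta):c\ge0,\ \nu\in\mathcal P_0\}$. This is a convex cone in $I$, and for $\gamma\in\Gamma$ the compound Poisson law $e^\gamma$ lies in $\mathcal P_0$. Moreover $I=\Gamma-\Gamma$. Indeed, given $\mu\in I$, let $\rho$ be $|\mu|$ plus its reflection in the origin. Then $\gamma=\rho-\rho(\mathbb R^k)\delta$ and $\mu+\gamma$ both lie in $\Gamma$.

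By (c), there is therefore a unique bilinear $\alpha:\mathcal A\times I\to\mathbb R$ with
$$\alpha(G,\mu)=S(G,G\mu)\qquad(G\in\mathcal P,\ \mu\in I).$$
We have $\alpha(\delta,\cdot)=0$, and each $\alpha(X,\cdot)$ is integration against a continuous function of order $O(\omega)$.

To see that $\alpha$ is bounded, fix $\mu=\nu-\delta$. Propriety and $H\le0$ give $\alpha(G,\mu)\ge H(G\nu)$. The right side is finite and upper semicontinuous on the complete metric space $\mathcal P$. By Baire's theorem, it is bounded below on some closed ball of $\mathcal P$ with center $G_0$ and radius $\eta\le1$. This ball contains $(1-t)G_0+tG$ for $t=\eta/(\|G\|+\|G_0\|)$. Hence $\alpha(G,\mu)\ge-C\|G\|$ on $\mathcal P$.

Thus $X\mapsto\alpha(X,\mu)+C\int\omega\,dX$ is a positive linear functional. It must be bounded, since otherwise we could sum measures $X_n\ge0$ with norm at most $2^{-n}$ and value at least one. So $\alpha$ is separately continuous, and it is bounded by the uniform boundedness principle.

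*Step 2: The entropy along compound Poisson paths.* For $F\in\mathcal P$ and $\gamma\in\Gamma$, put $F_t=Fe^{t\gamma}$. For $t,t'\ge0$, propriety gives
$$H(F_{t'})-H(F_t)\le\alpha\big(F_t,e^{(t'-t)\gamma}-\delta\big).$$
Exchanging $t$ and $t'$ gives a matching lower bound, so $\frac d{dt}H(F_t)=\alpha(F_t,\gamma)$. Now equate the mixed partial derivatives of $H(Fe^{s\gamma_1+t\gamma_2})$, let $s,t\downarrow0$, and extend linearly. We obtain
$$\alpha(X\mu_1,\mu_2)=\alpha(X\mu_2,\mu_1)\qquad(X\in\mathcal A,\ \mu_1,\mu_2\in I).\tag{B.3}$$

Define
$$\Theta(X,\mu)=\int_0^1\alpha(Xe^{t\mu},\mu)\,dt=\sum_{n\ge1}\frac{\alpha(X\mu^{n-1},\mu)}{n!}.$$
Then $H(Fe^\gamma)=H(F)+\Theta(F,\gamma)$. By (B.3), the derivative of $\Theta(X,\cdot)$ at $\mu$ in direction $\mu'$ is $\alpha(Xe^\mu,\mu')$. Hence
$$\Theta(X,\mu+\mu')=\Theta(X,\mu)+\Theta(Xe^\mu,\mu').\tag{B.4}$$

*Step 3: Propriety extends to signed measures.* We claim that, for every $G\in\mathcal P$ with an atom,
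$$S(G,Fe^\mu)\ge H(F)+\Theta(F,\mu)\qquad(F\in\mathcal P,\ \mu\in I).\tag{B.5}$$

Let $\mathcal K$ be the set of $X\in\mathcal A$ with $Xe^\gamma\in\mathcal P$ for some $\gamma\in\Gamma$, and put $\widetilde H(X)=H(Xe^\gamma)-\Theta(X,\gamma)$. By (B.4), this value does not change when $\gamma$ is replaced by $\gamma+\gamma'$ with $\gamma'\in\Gamma$. So it is well defined, and any two elements of $\mathcal K$ can use a common $\gamma$. It follows that $\mathcal K$ is convex and that $\widetilde H$ is a concave extension of $H$. Writing $\mu=\gamma_1-\gamma_2$ and using (B.4) again shows that $Fe^\mu\in\mathcal K$ and $\widetilde H(Fe^\mu)=H(F)+\Theta(F,\mu)$.

It remains to show that $S(G,X)\ge\widetilde H(X)$ on $\mathcal K$. Say $G\ge c\delta_x$ with $c>0$. Let $\rho$ be $c^{-1}\delta_{-x}|X|$ plus its reflection, and put $\gamma=\rho-\rho(\mathbb R^k)\delta\in\Gamma$. Since $G\rho\ge|X|$, the measure
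$$X_t=G+t(X-G)+tG\gamma=\tfrac12\big[(1-2t)G+2tX\big]+\tfrac12G(\delta+2t\gamma)$$
lies in $\mathcal P$ for small $t>0$. Also $\delta+2t\gamma=e^{\mu_t}$ for some $\mu_t=2t\gamma+O(t^2)$ in $I$. Concavity of $\widetilde H$ gives
$$H(X_t)\ge H(G)+t\big[\widetilde H(X)-H(G)+\alpha(G,\gamma)\big]+O(t^2).$$
Propriety gives
$$H(X_t)\le S(G,X_t)=H(G)+t\big[S(G,X)-H(G)+\alpha(G,\gamma)\big].$$
Letting $t\downarrow0$ proves the claim.

*Step 4: The measure $w$.* For $X\in\mathcal A$, consider the symmetric form
$$Q_X(\mu_1,\mu_2)=\alpha(X,\mu_1\mu_2)-\alpha(X\mu_1,\mu_2).$$
If $X\in I$, then (B.3) gives $\alpha(X,\mu_1\mu_2)=\alpha(\mu_1\mu_2,X)=\alpha(X\mu_1,\mu_2)$, so $Q_X=0$. Hence $Q_G=Q_{\delta_{m_G}}$ for $G\in\mathcal P$, and $x\mapsto Q_{\delta_x}(\mu,\mu)$ is affine.

Apply (B.5) with $F=G=\delta_x$ and with $t\mu$ in place of $\mu$. The terms of order $t^2$ show that this affine function is nonnegative, so it is constant. Therefore all $Q_G$ equal the positive semidefinite form $Q=Q_\delta$, where $Q(\mu_1,\mu_2)=-\alpha(\mu_1,\mu_2)$. That is,
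$$S(G,G\mu_1\mu_2)=Q(\mu_1,\mu_2)-Q(G\mu_1,\mu_2).\tag{B.6}$$

By (B.3), Lemma 1 applies to $Q$ and yields a pair $(w,Q_0)$. Since $\Theta(\delta,\mu)=-\int_0^1Q(e^{t\mu}-\delta,\mu)\,dt$, the case $F=\delta$ of (B.5) becomes
$$S(G,e^\mu)\ge-\int\ell(M_\mu)\,dw-\tfrac12Q_0(\Sigma_\mu,\Sigma_\mu).\tag{B.7}$$

*Step 5: The score up to a cubic polynomial.* In Steps 5 to 7, $G$ and $F$ have atoms.

Let $Z$ be standard normal, fix $\mu\in I$ and $t>0$, and put $\mu_Z=tZ\mu-t^2\mu^2/2$. The power series identity $\mathrm E[Z^2e^{Zx-x^2/2}]=1+x^2$ gives $\mathrm E[Z^2e^{\mu_Z}]=\delta+t^2\mu^2$ as a Bochner integral in $\mathcal A$. It also gives $\mathrm E[Z^2\ell(M_{\mu_Z})]=\frac32t^2M_\mu^2$. Apply (B.7) to $\mu_Z$, multiply by $Z^2$ and take expectations. As $\Sigma_{\mu_Z}=tZ\Sigma_\mu$ and $\mathrm E[Z^4]=3$, we get
$$S(G,\delta)+t^2S(G,\mu^2)\ge-\tfrac32t^2Q(\mu,\mu).$$

Letting $t\to\infty$ shows that $\widetilde Q(\mu_1,\mu_2)=S(G,\mu_1\mu_2)+\frac32Q(\mu_1,\mu_2)$ is positive semidefinite. So Lemma 1 applies to it and yields a pair $(\widetilde w,\widetilde Q_0)$. By (B.6),
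$$\widetilde Q(G\mu_1,\mu_2)=Q(\mu_1,\mu_2)+\tfrac12Q(G\mu_1,\mu_2).$$
Uniqueness in Lemma 1 gives $M_G\widetilde w=(1+M_G/2)w$ and $\widetilde Q_0=\frac32Q_0$. Hence
$$S(G,\mu_1\mu_2)=\int(1/M_G-1)M_{\mu_1}M_{\mu_2}\,dw.$$
Take $\mu_1\mu_2=\delta_x(\delta_y-\delta)^4$ and apply Fréchet's theorem. This shows that
$$S(G,y)=\int\Big(\frac1{M_G}-1\Big)\Big[\ell(\langle a,y\rangle)-\tfrac12\langle a,y\rangle^2\Big]w(da)+\text{a polynomial of degree at most three}.\tag{B.8}$$
The integral converges because its integrand is $O(|a|^4\omega(y))$.

*Step 6: $\int|a|^2dw<\infty$.* Take $G=\delta_x$ and insert (B.8) into (B.7). Both sides are then continuous functions of $u=M_\mu$ in the $C^3$-norm, so the inequality extends to every $u$ in Lemma 2. If $u$ vanishes near zero, it reads
$$S(\delta_x,\delta)+\int\big[e^{-\langle a,x\rangle}(e^u-1)-u\big]\,dw\ge0.$$
Choose $u=\chi(a)\langle a,x\rangle$, where $0\le\chi\le1$ is smooth and vanishes near zero. By convexity of the exponential, the integrand is at most $-\chi(a)\ell(-\langle a,x\rangle)$. Letting $\chi\uparrow1$ gives $\int\ell(-\langle a,x\rangle)\,dw\le S(\delta_x,\delta)$. The claim follows on taking $x=e_1,\dots,e_k$.

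*Step 7: The polynomial part.* Let $W(G,y)$ be the integral in (1), which is now finite. By (B.8) and Step 6,
$$S(G,y)=W(G,y)-W(\delta,y)+P(G,y),$$
where $P(G,\cdot)$ is a polynomial of degree at most three and $P(\delta,\cdot)=0$. Correspondingly,
$$\alpha(X,\mu)=\int\big(X(\mathbb R^k)-M_X\big)M_\mu\,dw+\alpha_P(X,\mu),$$
where $\alpha_P$ is bilinear, $\alpha_P(G,\mu)=P(G,G\mu)$, and $\alpha_P(\mu_1,\mu_2)=-Q_0(\Sigma_{\mu_1},\Sigma_{\mu_2})$ on $I\times I$. It follows that
$$\Theta(F,\mu)=\int\big[M_\mu-M_F(e^{M_\mu}-1)\big]dw+P(F,F\mu)-\tfrac12Q_0(\Sigma_\mu,\Sigma_\mu).$$
Also $P(G,Fe^\mu)=P(G,F)+P(G,F\mu)$. So (B.5) becomes
$$\Xi(\mu)+\int\ell(K_F-K_G+M_\mu)\,dw\ge0,\tag{B.9}$$
where
$$\Xi(\mu)=P(G,F)-P(F,F)+P(G,F\mu)-P(F,F\mu)+\tfrac12Q_0(\Sigma_\mu,\Sigma_\mu).$$

We claim that $\Xi\ge0$. This is immediate if $w=0$, so let $r>0$. The quantity $\Xi(\mu)$ is a continuous function of the second and third moments of $\mu$ alone. Let $u_0$ be the cubic Taylor polynomial of $M_\mu$. Let $v$ be a polynomial with $v(0)=0$ that is close to $K_G-K_F$ in $C^1(B)$. Put $u=(1-\chi)u_0+\chi v$, with $\chi$ as in Step 6.

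By Step 6 and dominated convergence, $v$ and $\chi$ can be chosen to make $\int\ell(K_F-K_G+u)\,dw$ arbitrarily small. Since $u=u_0$ near zero, approximating $u$ by Lemma 2 in (B.9) proves $\Xi(\mu)\ge0$.

Write $\frac12Q_0(\Sigma,\Sigma)=\sum_{j=1}^J\operatorname{tr}(A_j\Sigma)^2$ with linearly independent symmetric matrices $A_j$, and put $\tau_j(\mu)=\operatorname{tr}(A_j\Sigma_\mu)$. For $F=\delta$, the inequality $\Xi\ge0$ shows that the linear functional $\mu\mapsto P(G,\mu)$ is bounded below on $\bigcap_j\ker\tau_j$. So it vanishes there, and
$$P(G,y)=-2\sum_jx_j(G)\,y'A_jy+\text{an affine function of }y$$
for some numbers $x_j(G)$.

Choose $\mu_j\in I$ with $\tau_i(\mu_j)=\mathbb 1\{i=j\}$. Then $x_j(G)=-\frac12\alpha_P(G,\mu_j)$, so $x_j$ extends to a linear functional on $\mathcal A$. This functional vanishes at $\delta$ and equals $\tau_j$ on $I$. Hence $x_j(G)=\mathrm E_Gp_j$, where $p_j(y)=y'A_jy+\langle z_j,y\rangle$ for some $z_j\in\mathbb R^k$. We may therefore write
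$$P(G,y)=\sum_j\big[(p_j(y)-\mathrm E_Gp_j)^2-p_j(y)^2\big]+S_0(G,y),$$
with $S_0(G,\cdot)$ affine. In these terms,
$$\Xi(\mu)=S_0(G,m_F)-S_0(F,m_F)+\sum_j\big(\mathrm E_Fp_j-\mathrm E_Gp_j+\tau_j(\mu)\big)^2.$$
The values $\tau_j(\mu)$ are arbitrary, so $S_0(G,m_F)\ge S_0(F,m_F)$. Consequently $\phi(m)=-\inf_GS_0(G,m)$ is finite and convex, and $-S_0(G,\cdot)$ supports it at $m_G$. This proves (1) for all $G$ with an atom, with $b=-W(\delta,\cdot)-\sum_jp_j^2$.

*Step 8: General forecasts.* For any $G\in\mathcal P$, put
$$N(G,y)=b(y)+\sum_j(p_j(y)-\mathrm E_Gp_j)^2+W(G,y),\qquad S_0=S-N.$$
Let $F\in\mathcal P$ and $F_t=(1-t)G+tF$. By (2), $N(G,F_t)-N(F_t,F_t)=O(t^2)$. Also $H(F_t)\to H(G)$ as $t\downarrow0$, by concavity and the bound $H(F_t)\le S(G,F_t)$.

For $F=\delta$, the law $F_t$ has an atom, so passing to the limit gives $S_0(G,G)=-\phi(m_G)$. This now holds for every $G$. For general $F$, propriety and convexity of $\phi$ yield
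$$S_0(G,F_t)\ge-\phi(m_{F_t})-O(t^2)\ge-(1-t)\phi(m_G)-t\phi(m_F)-O(t^2).$$
Hence
$$S_0(G,F)\ge-\phi(m_F)\qquad(F\in\mathcal P).\tag{B.10}$$

Let $\nu$ be standard normal. The map $G\mapsto S_0(G,G\nu-G)$ is affine by (c) and (B.1). It vanishes on laws with an atom, and therefore everywhere. So (B.10) is an equality at $F=G\nu$.

For this $F$, let $h$ be any Borel function with $|h|\le1$ such that the measure $h(y)F(dy)$ lies in $I$. Applying (B.10) to the two laws $(1\pm h(y))F(dy)$ gives $\int h(y)S_0(G,y)F(dy)=0$. Thus $S_0(G,\cdot)$ agrees $F$-almost everywhere with an affine function. It is continuous and $F$ has full support, so it is affine. By (B.10), $-S_0(G,\cdot)$ supports $\phi$ at $m_G$. Adding back the function subtracted at the outset completes the proof. ∎

### Proof of Corollary 1

If $r=0$, then $w=0$, and (2) vanishes whenever $F$ and $G$ share their first two moments. If the support of $w$ has an interior point and $D(G,F)=0$, then $M_F=M_G$ on an open subset of $B$. By analyticity, $F=G$. For $r>0$, Lebesgue measure on $B$ is such a $w$. ∎

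### Proof of Corollary 2

Suppose that $J=0$ and $\phi$ is quadratic. For any $\nu\in\mathcal P$,
$$S(G,G\nu)-S(G,G)=\int b\,d(G\nu-G)-\langle\nabla\phi(m_G),m_\nu\rangle+\int\big(M_\nu(a)-1-\langle a,m_\nu\rangle\big)w(da).$$
This is the $G$-integral of a function that does not depend on $G$. Robustness follows as in (B.2).

Conversely, a robust $S$ has the form (1). Let $2A_j$ be the Hessian of $p_j$. The argument for (b) ⇒ (c), applied to the errors $\nu=\delta_e$, $e\in\mathbb R^k$, shows that
$$V(G)=s_G+4\sum_j(\mathrm E_Gp_j)A_jm_G$$
is affine in $G$. Extend $V$ linearly to $\mathcal A$.

Let $\mu\in I$ have total variation less than one, and let $\phi$ be differentiable at $m$. There is a law $G\ge|\mu|$ in $\mathcal P$ with mean $m$. Comparing $G+\mu$ with $G$ gives
$$V(\mu)=4\sum_j\operatorname{tr}(A_j\Sigma_\mu)A_jm.$$
Such points $m$ are dense and the left side does not depend on $m$. So $V(\mu)=0$ and $\sum_j\operatorname{tr}(A_j\Sigma_\mu)A_j=0$. As the $A_j$ are linearly independent and $\mu$ is arbitrary, $J=0$. Then $s_G=V(G)$ is an affine function of $m_G$, so $\phi$ is quadratic. ∎

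### Proof of Corollary 3

By assumption, $D(G,F)=0$ if and only if $T(G)=T(F)$. If $J=0$ and $w=0$, then (2) gives the first case. Otherwise, let $f$ be $p_1$, or $f(y)=e^{ay}$ for some $a\ne0$ in the support of $w$. By (2), equal values of $T$ imply equal expectations of $f$.

The converse holds too. Suppose that $\mathrm E_Ff=\mathrm E_{F'}f$ but $T(F)\ne T(F')$, and take $F''$ with a different expectation of $f$. The three values of $T$ are distinct. By continuity, the middle one is also attained at a nontrivial mixture of the other two laws. That mixture and the middle law have different expectations of $f$, a contradiction.

So $D(G,F)=0$ whenever $\mathrm E_Ff=\mathrm E_Gf$. Any other candidate for $f$ then lies in the span of $1$ and $f$, which linear independence rules out. Hence (1) contains only one such term. Finally, any two means are attained by laws with equal expectations of $f$. By (2), $\phi$ is affine, and its term can be absorbed into $b$. ∎

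### Proof of Theorem 2 and Corollary 4

The identity follows by subtracting (B.2) for $i=2$ from (B.2) for $i=1$. By Cauchy–Schwarz, $|R(G,F,\nu)|\le\Delta(G,F)\Delta(\delta,\nu)$, which gives the bound.

For the corollary, Theorem 2 yields $|\mathrm E\widehat Z_t-\theta/\sqrt n|\le\mathrm E[|h_{t-1}|\beta_t]$. By (4), $\sqrt n\,\mathrm E\bar Z_n\to\theta$, so $\sqrt n\bar Z_n\to_dN(\theta,\Omega)$. Slutsky's theorem and the continuous mapping theorem give the stated limit. ∎
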